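# Zeroth-Order Distributed Learning over Message-Passing Architectures without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that minimize an average of coupled costs from cost measurements alone are often assumed to apply their perturbations in common time slots. This paper determines what that assumption is worth. Consider $m$ agents with one parameter each, message delays at most $D$, and drifting clocks that stay within $\Xi$ of global time. Let $K=L\Delta/\epsilon^2$ and $S=m^2\sigma^2L^2/\epsilon^4$, where $L$ is the smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the measurement variance. For any fixed drift bound, $S\ge1$, and sufficiently many agents, the optimal time to reach an $\epsilon$-stationary point is
$$\tilde\Theta\big(K\,(S+D+m+m\min\{\Xi,D,S\})\big).$$
Thus, losing the common clock can slow learning by a factor of $m$, even when messages have unlimited size. The lower bound holds for all randomized protocols and uses independent random clocks that are unaware of the costs and the perturbations. It rests on a new bound on the information carried by a sum of independently time-warped signals. The matching protocol either perturbs slowly or lets the agents perturb in isolated, self-identifying bursts. Bounds for vector parameters are also given.

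## I. Introduction

### A. Synchrony in zeroth-order distributed learning

In cooperative zeroth-order learning, each agent controls its own parameters and measures its own cost, which also depends on the parameters of the others. Gradients are estimated by perturbing all parameters at once and correlating the measured costs with the perturbations. Earlier work treats timing in two ways.

*Common-slot approach:* Behmandpoor, Moonen, and Patrinos [1] allow updates, queries, and messages to be asynchronous. Their agents nevertheless switch between perturbed and unperturbed parameters together, and label each query with its global time. They point out that this requirement comes from the zeroth-order oracle and would disappear with gradient oracles. Tang, Ren, and Li [2] also require synchronous perturbations.

*Local-clock approach:* Shen et al. [3] prove a convergence rate when one random agent is activated at a time. Local clocks are also considered for Nash equilibrium seeking [4] and bandit submodular maximization [5]. These works analyze particular algorithms.

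The observation in [1] leads to a question: **how much time do the agents lose if they have no common clock?** A loss is not obvious. Nobody stalls, the agents may exchange their complete perturbation records, and the measured costs themselves carry timing information. To our knowledge, no earlier lower bound separates synchronized from unsynchronized zeroth-order learning.

### B. Timing uncertainty in communication networks

A measured cost resembles the output of a multiple-access channel whose inputs are the perturbations. Such channels have been studied with fixed timing offsets [6], and drifting clocks have been studied for a single transmitter [7]. Here, many transmitters drift independently. The resulting effect is similar in spirit to the failure of spread-spectrum signals over wideband fading channels [8].

The contributions are as follows:

1. We show that a noisy sum of $m$ bounded, independently time-warped signals carries only polylogarithmic information during the time needed to detect one of them. With exact clocks, it can carry order $m$ bits.
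2. We derive a lower bound for every zeroth-order learning protocol on smooth nonconvex costs.
3. We give a protocol that matches this bound up to logarithms for scalar parameters, and over an explicit range for vector parameters.
4. We identify the clock accuracy that is necessary and sufficient to learn as fast as with common slots.

## II. System Model

As in [1], the problem is
$$\operatorname*{minimize}_{\theta=(\theta_1,\dots,\theta_m)\in\mathbb R^n}\ f(\theta):=\frac1m\sum_{\ell=1}^m f_\ell(\theta).\tag{1}$$
Agent $i$ controls $\theta_i\in\mathbb R^d$, so $n=md$, and $m\ge2$.

**Assumption 1 (basic assumptions).**

1. Each $f_\ell$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.
2. A measurement by agent $\ell$ at time $t$ returns $F_\ell(\theta(t),\xi^t)$, where $F_\ell(\theta,\xi)$ has mean $f_\ell(\theta)$ and variance at most $\sigma^2$. Samples at distinct instants are independent, and are independent of all other randomness.

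Simultaneous measurements may have correlated errors. For a target accuracy $\epsilon$, set
$$K:=\frac{L\Delta}{\epsilon^2},\qquad S:=\frac{n^2\sigma^2L^2}{\epsilon^4}.$$
Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants, which may change between occurrences.

***Application in resource allocation.*** In power control, $d=1$, the parameter $\theta_i$ sets the power of transmitter $i$, and $-f_\ell$ is an expected data rate. The sample $\xi^t$ is the channel state, which is common to all links. A receiver measures the combined effect of all power perturbations without knowing exactly when each was applied.

## III. Learning Setup

### A. Agent activity time

**Assumption 2 (local clocks).** Agent $i$ has a clock $\tau_i$ with $\tau_i(0)=0$. For all global times $t>t'\ge0$,
$$1-\rho\le\frac{\tau_i(t)-\tau_i(t')}{t-t'}\le1+\rho,\qquad|\tau_i(t)-t|\le\Xi,$$
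where $\rho\in(0,1/2]$ and $\Xi\in[0,\infty]$.

An agent *ticks* whenever its clock shows an integer. At a tick it reads its delivered messages, sets its parameter, measures its cost, and sends messages. Parameters stay constant between ticks. At simultaneous ticks, parameter changes precede measurements. The case $\Xi=0$ gives common slots, and $\Xi=\infty$ means no external synchronization.

### B. Message-passing architecture

**Assumption 3 (bounded delay).** Any agent may send a message of any size to any other. Its delay lies in $(0,D]$, where $D\ge1$.

On a relay graph, $D$ is the end-to-end delay. A *schedule* consists of the clocks and the delays. It is fixed in advance and is unknown to the agents, who know only the numerical constants above.

Let $T^\star$ be the infimum of the times $\bar t$ for which some randomized protocol guarantees
$$\Pr\big(\|\nabla f(\theta(\bar t))\|\le\epsilon\big)\ge2/3$$
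for every instance and schedule satisfying Assumptions 1–3.

## IV. Proposed Distributed Learning

Agent 1 acts as coordinator, and $\mu:=c\epsilon/(L\sqrt n)$. The gradient at the current iterate $\theta$ is estimated by one of two kinds of trials.

**Slow trial.** This trial uses Hadamard perturbations, as in [9]. Let $n'\in[n,2n)$ be a power of two. Take $n$ columns of a Hadamard matrix of order $n'$, and multiply each by $\mu$ and an independent random sign. Call the rows $u^1,\dots,u^{n'}$.

The agents hold each configuration $\theta\pm u^r$ until everyone has measured it $B=1+\lfloor CS/n\rfloor$ times. If $\Xi\le D$, they leave a guard interval of $\lceil2\Xi\rceil+1$ ticks on both sides of each change. Otherwise, they use acknowledgments. With $\hat f_r^\pm$ denoting the averages over agents and measurements, the estimate is
$$\hat g=\frac1{n'\mu^2}\sum_{r=1}^{n'}\frac{\hat f_r^+-\hat f_r^-}{2}\,u^r.\tag{2}$$

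**Burst trial.** This trial uses random access, as in ALOHA [10]. Set $Q=\lceil C\log(2nD)\rceil$, $B=1+\lfloor CQS\rfloor$, and $\gamma=L\mu^2$.

1. Each agent averages $B$ measurements at $\theta$ to obtain a baseline. It then records consecutive *frames*, each an average of $B$ measurements minus the baseline.
2. Once everyone has recorded $330Q$ frames, the coordinator sends a start message. For each coordinate $j$, its owner independently draws a uniform $Q$-bit tag and a uniform waiting time in $\{1,\dots,\lceil CnQB\rceil\}$.
3. After waiting, the owner emits a *burst* of $Q$ symbols, each lasting $108B$ ticks. It adds $\mu$ to coordinate $j$ during the first $9B$ ticks of a symbol for a tag bit 0, and during the first $99B$ ticks for a bit 1.
4. Once all bursts are reported finished, everyone records $330Q$ more frames. Only then are the tags broadcast.

A frame is *high* if its modulus exceeds $2\gamma$, and *low* otherwise. A *window* consists of $330Q$ consecutive frames. It spells a word if its end frames are low and it has exactly $Q$ maximal runs of high frames. A run of at least 30 frames is read as 1, and a shorter run as 0.

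To estimate $\partial_jf_\ell(\theta)$, agent $\ell$ finds the first window spelling the tag of $j$. It takes the frame of largest modulus in that window and divides it by $\mu$. If there is no such window, it reports zero.

> **Algorithm 1: Distributed learning with local clocks**
>
> **Initialize:** $\theta=0$. **Repeat:**
>
> 1. If $\min\{\Xi,D\}\le S$, run $\lceil C\log(2nK)\rceil$ slow trials. Choose as $\hat g$ an estimate within $\epsilon/6$ of more than half of the estimates, or zero if none exists.
> 2. Otherwise, run the same number of burst trials. Each agent takes coordinatewise medians, and $\hat g$ is the average of the resulting vectors.
> 3. If $\|\hat g\|\le3\epsilon/4$, hold $\theta$ forever. Otherwise, set $\theta\leftarrow\theta-\hat g/L$ and wait for acknowledgments.

## V. Convergence Study

### A. Further definitions

The lower bound uses the following random clock. Let $H=2^J$. For each dyadic interval $I\subseteq[0,H]$ of length at least 2, let $T_I(t):=\operatorname{dist}(t,\mathbb R\setminus I)$, and let $\zeta_I$ be an independent standard Gaussian. Define
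$$\tilde\tau(t):=t+\alpha\sum_I\zeta_IT_I(t),\qquad\alpha:=\frac{\rho}{4(J+1)\sqrt{\log(2mH)}}.\tag{3}$$
Set $\tau=\tilde\tau$ if all $|\zeta_I|\le4\sqrt{\log(2mH)}$, and $\tau(t)=t$ otherwise. The exceptional event has probability at most $\delta:=(2mH)^{-4}$.

We call $\tau$ a *wandering clock*. Its slopes lie in $[1-\rho,1+\rho]$, and it is exact at $0$ and $H$.

We write $\mathcal I$ for mutual information and $W_2$ for the quadratic Wasserstein distance.

### B. Main results

**Theorem 1 (achievable time).** *Take Assumptions 1–3 and $K\ge1$. Then Algorithm 1 gives*
$$T^\star\le CK\Big(S+D+n\big(1+\min\{\Xi,D,S\}\big)\Big)\log^3(2nDK).$$

*Proof.* See Appendix B.

The next theorem explains why fast simultaneous perturbations cannot do better.

**Theorem 2 (information in a sum of warped signals).** *Let $a$ be a discrete random variable that selects measurable signals $s_1^a,\dots,s_m^a:[0,H]\to[-1,1]^q$. Let $\tau_1,\dots,\tau_m$ be wandering clocks and $\xi$ a standard Gaussian vector, independent of one another and of $a$. For a $g$-Lipschitz map $\Phi$ between Euclidean spaces, set*
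$$X=\Big(\sum_{i=1}^m s_i^a(\tau_i(t))\Big)_{t=0}^{H-1},\qquad Y=\Phi(X)+\sigma\xi.$$
*Then*
$$\mathcal I(a;Y)\le\Big(\frac{q\log(2mH)}{\rho}\Big)^{C}\Big(1+\frac{Hg^2}{\sigma^2}\Big).$$

*Proof.* See Appendix B.

For comparison, take exact clocks, $\Phi(X)=gX$, and $H=\sigma^2/g^2\ge m$. Orthogonal signals with independent unknown signs then convey $\Omega(m)$ bits.

**Theorem 3 (necessary time).** *Let $\Lambda:=\log(2n(S+D))$. Suppose that $K\ge C$, $S\ge d^2$, $m\ge C\Lambda$, and $n\ge CK\Lambda$. Then*
$$T^\star\ge cK\Big(S+D+(\rho/\Lambda)^{C}\,n\big(1+\min\{\Xi,D,S/d^2\}\big)\Big).$$
*This holds even for Lipschitz costs with additive Gaussian noise, and even if it suffices to visit an $\epsilon$-stationary point once.*

*Proof.* See Appendix B.

Combining Theorems 1 and 3 answers the question of the introduction.

**Corollary 1 (value of a common clock).** *Fix $\rho$ and take the conditions of Theorem 3. If $d=1$, or if $\min\{\Xi,D\}\le S/d^2$, then, up to powers of $\Lambda$,*
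$$T^\star=\tilde\Theta\big(K\,(S+D+n+n\min\{\Xi,D,S\})\big).$$

For scalar parameters, this has three consequences.

- **The loss can be a factor of $m$.** If $S=D=m$, the optimal time is $\tilde\Theta(Km)$ with common slots and $\tilde\Theta(Km^2)$ without synchronization.
- **The required clock accuracy is explicit.** Up to logarithms, the synchronous time is attainable exactly when $\min\{\Xi,D,S\}\lesssim1+(S+D)/m$.
- **The product $mD$ comes from the clocks.** The stepsize in [1] is inversely proportional to the number of agents times the delay. In the present model, that product is avoidable with common slots. Without synchronization, it is unavoidable whenever $S\ge D$.

With gradient oracles of variance $\sigma_1^2$, the agents can simply hold each iterate while averaging. This takes time $\tilde O(K(D+\sigma_1^2/\epsilon^2))$ for every $\Xi$. The loss is therefore specific to zeroth-order learning, in agreement with the observation in [1].

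## VI. Conclusion

Unsynchronized agents can slow their perturbations to the scale of the clock error, or they can perturb in isolation. For scalar parameters and fixed drift, the better of these two choices is optimal up to logarithms.

The lower bound concerns worst-case smooth costs with many agents and a common noise sample. Its dependence on $\rho$ is polynomial and has not been optimized, so very stable oscillators require correspondingly large networks before it applies with force. For vector parameters with $\min\{\Xi,D\}>S/d^2$, the bounds can differ by a factor of up to $d^2$. Closing this gap and determining the dependence on $\rho$ remain open.

## Appendix A: Preliminaries

**Lemma 1 (Gaussian coupling [11], as stated in [12, (1.1)]).** *Let $Z$ be a sum of $m$ independent centered vectors in $\mathbb R^p$, each of norm at most $\beta$. For every $v>0$, it can be coupled with $Z'\sim\mathcal N(0,\operatorname{Cov}Z)$ so that*
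$$\Pr(\|Z-Z'\|>v)\le Cp^2\exp\big(-cv/(p^2\beta)\big).$$

Choose $v=Cp^2\beta\log(2mp)$, making the probability at most $m^{-4}$. Since $\mathbb E\|Z-Z'\|^4\le Cm^4\beta^4$, Cauchy–Schwarz gives
$$W_2^2(Z,Z')\le Cp^4\beta^2\log^2(2mp).\tag{4}$$

**Lemma 2 (matrix square roots).** *For positive semidefinite $p\times p$ matrices:*

1. $\|A^{1/2}-B^{1/2}\|_F^2\le p\|A-B\|_{\rm op}$.
2. *If $A=\sum_iA_i$, with independent $0\preceq A_i\preceq\beta^2\mathrm{Id}$, then $\mathbb E\|A^{1/2}-(\mathbb EA)^{1/2}\|_F^2\le p\beta^2$.*

*Proof.* Let $v$ be a unit eigenvector of $B$ with eigenvalue $\lambda$. The inequality $(\sqrt x-\sqrt\lambda)^2\le|x-\lambda|$ and the spectral theorem give
$$\|(A^{1/2}-B^{1/2})v\|^2\le\|(A-B)v\|.$$
For the second claim, take $B=\mathbb EA$. If $\lambda>0$, use $(\sqrt x-\sqrt\lambda)^2\le(x-\lambda)^2/\lambda$ together with
$$\mathbb E\|(A-B)v\|^2\le\sum_i\mathbb E\,v^\top A_i^2v\le\beta^2\lambda.$$
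If $\lambda=0$, then $Av=0$ almost surely. Summing over an eigenbasis proves both claims. ∎

**Lemma 3 (Gaussian averages have low dimension).** *Let $j\in\{1,2\}$, $R\ge1$, and $k=\lceil CR^2\log(1/\delta)\rceil$. There are functions $\mu_b$ with the following property. For every measurable $s:\mathbb R^j\to[-1,1]$, the function*
$$(M,\Sigma)\mapsto\mathbb E\,s(\mathcal N(M,\Sigma)),\qquad\|M\|\le R,\quad\mathrm{Id}\preceq\Sigma\preceq R^2\mathrm{Id},$$
*is uniformly within $\delta$ of the span of the at most $k^4$ functions $M^a\mu_b(\Sigma)$, where $a,b$ are multi-indices of degree less than $k$.*

*Proof.* Let $\tilde s$ be the convolution of $s$ with the standard Gaussian density. The $k$th Hermite polynomial has second moment $k!$, so the $k$th derivatives of $\tilde s$ along unit vectors are at most $\sqrt{k!}$ in modulus. Its Taylor polynomial $\pi$ of degree $k-1$ at zero therefore satisfies
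$$|\tilde s(x)-\pi(x)|\le(e\|x\|^2/k)^{k/2}.$$
Take $Z\sim\mathcal N(0,\Sigma-\mathrm{Id})$ and $R'=O(R\sqrt{\log(1/\delta)})$ with $\Pr(\|Z\|>R')\le\delta/2$. Then $\mathbb E\tilde s(M+Z)$ is within $\delta$ of $\mathbb E[\pi(M+Z)\mathbf 1_{\|Z\|\le R'}]$. Expand this with $\mu_b(\Sigma):=\mathbb E[Z^b\mathbf 1_{\|Z\|\le R'}]$. ∎

For $H\ge2$, let $r(t):=\min\{t,H-t\}$. At most one tent of each length is nonzero at $t$, so
$$\alpha^2r(t)^2\le\operatorname{Var}\tilde\tau(t)\le J\alpha^2r(t)^2.\tag{5}$$
A *cell* consists of the integers in one half of $[0,H]$ with $r\le r(t)<2r$, where the *scale* $r$ is a power of two. The times $1,\dots,H-1$ split into $O(J)$ cells, each of diameter at most its scale.

**Proposition 1 (few marginal laws).** *The times $0,\dots,H-1$ can be split into at most $(\log(2mH)/\rho)^C$ classes, within each of which the laws of $\tau(t)$ differ by at most $1/32$ in total variation.*

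*Proof.* Put $0$ in its own class. By (5), a cell of scale $r$ splits into $O(\sqrt J/\alpha)$ classes on which the mean and standard deviation of $\tilde\tau(t)$ vary by at most $c\alpha r$. Within a class, these Gaussian laws differ by at most $1/64$. Passing to $\tau$ adds at most $2\delta\le1/64$. ∎

We next construct the hard cost. Its randomly rotated chain and soft projection follow Carmon et al. [13]. We add a hidden *key* and a public *address* to each link of the chain. The key must be learned to advance. The address limits how many keys can affect the measurements in one block of time.

Let $\nu$ be a power of two and $N\le\nu/2$. Take keys $a_0,\dots,a_{N-1}\in\{\pm1\}^\nu$, pairwise orthogonal addresses $b_0,\dots,b_{N-1}\in\{\pm1\}^\nu$, and orthonormal columns $U=(u_1,\dots,u_N)$ in $\mathbb R^\nu$. For a sign vector $v$, define
$$h_v(y)=\frac1\nu\sum_j\cos\Big(\sqrt\nu y_j-\frac{\pi v_j}4\Big),\qquad\kappa_v(y)=\frac1\nu\sum_jv_j\sin(2\sqrt\nu y_j).$$
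Both functions are bounded by 1 and have Hessian norm at most 4. Moreover,
$$\|\nabla h_v\|^2=(1-\kappa_v)/2,\qquad\|\nabla\kappa_v\|\le2.\tag{6}$$
Let $\chi(r)=\sin^2(\pi r/2)$ on $[0,1]$, extended by constants. Put $\Gamma(r)=\chi(4r-1)$, so that $0\le\Gamma'\le7$. For $z\in\mathbb R^N$ and $w,y\in\mathbb R^\nu$, set
$$\begin{aligned}
\psi_k&=300\,h_{a_k}(y)-5\,\Gamma(\kappa_{a_k}(y))\arctan z_{k+1},\\
\phi_k&=10^4\,h_{b_k}(w)+\Gamma(\kappa_{b_k}(w))\,\psi_k,\\
\omega_k&=p_k\prod_{l=k+1}^N(1-p_l),\qquad p_0=1,\quad p_l=\chi(z_l-2),\\
\Psi&=\sum_{k=0}^{N-1}\omega_k\phi_k.
\end{aligned}$$
Fix a function $V$ with Lipschitz derivative $V'\in[0,1]$ such that $V=0$ on $[-1,1]$, $V'=1$ on $(-\infty,-2]\cup[2,3]$, and $V'=0$ on $[4,\infty)$. For a constant $A$, let $R=40A\sqrt N$, $\lambda=\sqrt{1+\|x\|^2/R^2}$, and $\hat x=x/\lambda$. Finally, define
$$G_0=\Psi-A\sum_{l=1}^NV(z_l),\qquad G(x,w,y)=G_0(U^\top\hat x,w,y)+\frac{R^2(\lambda-1)}{20}.\tag{7}$$

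**Proposition 2 (the hard cost).** *There are absolute constants $A,C_1$ such that $G$ is Lipschitz and $C_1$-smooth, $G(0)-\inf G\le C_1N$, and*
$$\|\nabla G\|\ge1/5\quad\text{whenever }\langle u_N,\hat x\rangle\le2.$$

*Proof.* Second derivatives are understood almost everywhere. Consider $\Omega=\sum_{k=0}^N\eta_k\omega_k$ with $|\eta_k|\le1$. It is multilinear in $p$, and for $i<j$,
$$|\partial_{p_i}\Omega|\le2\prod_{l>i}(1-p_l),\qquad|\partial_{p_i}\partial_{p_j}\Omega|\le2\prod_{l>i,\,l\ne j}(1-p_l).$$
Considering the last one or two successes in independent trials with probabilities $p_l$ shows that
$$\sum_{i\ge1}p_i\prod_{l>i}(1-p_l)\le1,\qquad\sum_{1\le i<j}p_ip_j\prod_{l>i,\,l\ne j}(1-p_l)\le1.$$
Since $(\chi')^2\le\pi^2\chi$, the gradient of $\Omega$ in $z$ and the off-diagonal part of its Hessian have bounded Euclidean and Frobenius norms, respectively. The diagonal entries are also bounded.

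As $\eta$ is arbitrary, $\sum_k|\partial_v\omega_k|$ and $\sum_k|\partial_v^2\omega_k|$ are bounded for every unit vector $v$. By the product rule, $\Psi$, its gradient, and its Hessian have norm at most an absolute constant $C_0$.

Take $A=C_0+1$, so that $\|\nabla_zG_0\|\le R/20$. The Jacobian of $\hat x$ is $(\mathrm{Id}-\hat x\hat x^\top/R^2)/\lambda$. It has norm at most $1/\lambda$ and is $C/R$-Lipschitz. The last term of (7) has gradient $\hat x/20$. These facts and $V\le3$ give the Lipschitz, smoothness, and gap bounds.

Now suppose that $z_N\le2$. We claim that either $\|\nabla_{w,y}G_0\|\ge1$, or
$$\partial_{z_l}G_0\le-1\quad\text{for some }l\text{ with }z_l\le3.\tag{8}$$
If some $z_l\in(-\infty,-2]\cup[2,3]$, then (8) follows from the choice of $A$. Otherwise, let $k<N$ be the last index with $z_k>3$, or zero if there is none. Then $\Psi=\phi_k$ locally, and $|z_{k+1}|<2$. Using (6), there are three cases:

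- If $\kappa_{b_k}(w)<1/2$, then $\|\nabla_wG_0\|\ge5000-14\cdot308>1$.
- If $\kappa_{b_k}(w)\ge1/2$ and $\kappa_{a_k}(y)<1/2$, then $\|\nabla_yG_0\|\ge150-14\cdot8>1$.
- Otherwise, $\partial_{z_{k+1}}G_0\le-5/(1+z_{k+1}^2)\le-1$.

It remains to transfer (8) to $x$. If $\lambda>2$, then $\|\hat x\|\ge\sqrt3R/2$, so $\|\nabla_xG\|\ge(\sqrt3-1)R/40>1/5$. If $\lambda\le2$, then
$$\langle u_l,\nabla_xG\rangle=\frac{\partial_{z_l}G_0}{\lambda}+z_l\Big(\frac1{20}-\frac{\langle\hat x,U\nabla_zG_0\rangle}{\lambda R^2}\Big).$$
The bracket lies in $[0,1/10]$, so the right-hand side is at most $-1/2+3/10=-1/5$. ∎

## Appendix B: Convergence Study

### Proof of Theorem 1

*Slow trials.* Let $\mathcal R(u)=f(\theta+u)-f(\theta)-\langle\nabla f(\theta),u\rangle$, with $u$ uniform on $\{\pm\mu\}^n$. Flipping coordinate $j$ changes $\mathcal R$ by at most $2\mu(|\partial_j\mathcal R(u)|+L\mu)$. Also, $\|\nabla\mathcal R(u)\|\le L\mu\sqrt n$. The Poincaré inequality on the cube gives
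$$\operatorname{Var}\mathcal R(u)\le4nL^2\mu^4.$$
The same bound holds for the second moment of the odd part of $\mathcal R$.

Each $u^r$ is uniform on this cube, and $\sum_ru^r(u^r)^\top=n'\mu^2\mathrm{Id}$. Hence (2) satisfies
$$\mathbb E\|\hat g-\nabla f(\theta)\|^2\le8nL^2\mu^2+\frac{\sigma^2}{B\mu^2}\le\frac{\epsilon^2}{576}.$$
Here convexity handles any correlation between the agents' noise. Given the past, each trial thus has error at most $\epsilon/12$ with probability at least $3/4$. If more than half the trials do, the selected estimate has error at most $\epsilon/4$. A trial takes time $O(S+D+n+n\min\{\Xi,D\})$.

*Burst trials.* Fix an agent $\ell$ and a coordinate $j$. Given the past, each of the following events fails with probability at most $1/20$.

1. No other burst meets a window that meets burst $j$. These windows span time $O(QB)$, so this follows from the uniform waiting times and a union bound.
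2. The noise in the baseline, and in each of the $O(Q)$ averages in those windows, is at most $\gamma$. This follows from Chebyshev's inequality, since $\sigma^2/\gamma^2=O(S)$.
3. No window disjoint from burst $j$ spells its tag. There are $O(nQ+D)$ windows. Given the waiting times, those disjoint from the burst are independent of the tag, so each matches with probability at most $2^{-Q}$.

Suppose all three hold, and put $v=f_\ell(\theta+\mu e_j)-f_\ell(\theta)$. Every relevant frame is within $2\gamma$ of the segment between $0$ and $v$. If $|v|\le4\gamma$, the report, before division by $\mu$, is therefore within $10\gamma$ of $v$.

If $|v|>4\gamma$, frames inside pulses are high and frames inside gaps are low. Clock rates differ by a factor of at most 3. A short pulse therefore produces a run of between 2 and 28 high frames, a long pulse produces a run of at least 32, and each gap contains a low frame. Some window spells the tag. Every such window contains a complete pulse frame, so the report is within $2\gamma$ of $v$.

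Since $|v-\mu\partial_jf_\ell(\theta)|\le\gamma/2$, the coordinate error is at most $11L\mu$ with probability at least $0.85$. If all medians have this accuracy, then $\|\hat g-\nabla f(\theta)\|\le11L\mu\sqrt n\le\epsilon/4$. A trial takes time $O(nQB+D)$.

*Descent.* By Hoeffding's inequality and a union bound, the first $\lceil11K\rceil+1$ gradient estimates all have error at most $\epsilon/4$ with probability at least $2/3$. Each update then decreases $f$ by at least $\|\hat g\|^2/(6L)\ge3\epsilon^2/(32L)$. The algorithm consequently stops within these iterations, at a point with $\|\nabla f\|\le\epsilon$. Multiplying by the number and duration of the trials proves the theorem. ∎

### Proof of Theorem 2

In this proof, $P$ denotes a quantity bounded by $(q\log(2mH)/\rho)^C$, which may increase between occurrences. We partition all signal families into at most $e^P$ classes so that the laws of $X$ within a class satisfy $W_2^2\le PH$.

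For $H=1$, round the deterministic vector $X\in[-m,m]^q$ to integers. Assume henceforth that $H\ge2$.

Extend the signals by zero outside $[0,H]$. Replacing every $\tau_i$ by $\tilde\tau_i$ changes $X$ by at most $4m^3qH\delta\le qH$ in mean square. In Steps 1–3 we therefore use the Gaussian clocks, and write $X=\sum_iX_i$.

*Step 1: Each clock variable acts in few directions.* Order the dyadic intervals by decreasing length. Let $\mathcal F_I$ contain all agents' clock variables up to and including $I$, and let $\mathcal F_I^-$ contain those before $I$. Put
$$Z_{I,i}=\mathbb E[X_i\mid\mathcal F_I]-\mathbb E[X_i\mid\mathcal F_I^-].$$
This vector is supported on times in the interior of $I$ and has norm at most $\beta_I=2\sqrt{q|I|}$.

On either half of $I$, the law of $\tilde\tau_i(t)$ given $\mathcal F_I$ is Gaussian. Its mean is affine in $t$, with slope of modulus at most 2 outside an event of probability $\delta$. Its variance $v(t)$ is deterministic and satisfies (5), with $r(t)$ now the distance to the ends of that half.

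Split each half into cells, treating the midpoint of $I$ separately. On a cell of scale $r$, translate and divide by $\alpha r$. Lemma 3 then applies with $R=2/\alpha+2\sqrt J$. Because the mean is affine, the approximating functions lie in the deterministic span of
$$t^a\mu_b\big(v(t)/(\alpha r)^2\big).$$
Thus there is a deterministic space $\mathcal E_I$ of dimension at most $P$, supported in the interior of $I$, with the following property. The restriction of $\mathbb E[X_i\mid\mathcal F_I]$ to that interior has mean squared distance at most $2\delta q|I|$ from $\mathcal E_I$.

Subtracting the conditional mean preserves this bound. Let $Z_I$ be the projection of $\sum_iZ_{I,i}$ onto $\mathcal E_I$. Independence across agents and orthogonality of martingale increments give
$$\mathbb E\Big\|X-\mathbb EX-\sum_IZ_I\Big\|^2\le2m\delta qHJ\le qH.\tag{9}$$

*Step 2: The sum is nearly Gaussian.* Given $\mathcal F_I^-$, the vector $Z_I$ is a sum of independent centered vectors of norm at most $\beta_I$. Let $A_I$ be its conditional covariance. By (4), it can be coupled with a standard Gaussian $\eta_I$ on $\mathcal E_I$ so that
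$$\mathbb E\|Z_I-A_I^{1/2}\eta_I\|^2\le P|I|.$$
Choose these conditional couplings successively, with fresh auxiliary randomness. Each $\eta_I$ is standard Gaussian given the past, so the $\eta_I$ are independent.

We now replace the random covariance by a deterministic one, an idea also used in the martingale central limit theorems of [14]. The matrix $A_I$ is a sum of $m$ independent positive semidefinite matrices of norm at most $\beta_I^2$, since each depends on one agent's clock. Lemma 2 gives
$$\mathbb E\|Z_I-(\mathbb EA_I)^{1/2}\eta_I\|^2\le P|I|.$$
Errors for intervals of equal length have disjoint supports. Applying the triangle inequality over the $J$ lengths, $\sum_IZ_I$ is within $PH$ in $W_2^2$ of the centered Gaussian with the same covariance.

A jointly Gaussian pair with the same joint covariance as $(X-\mathbb EX,\sum_IZ_I)$ also satisfies (9). Consequently,
$$W_2^2\big(X,\mathcal N(\mathbb EX,\operatorname{Cov}X)\big)\le PH.\tag{10}$$

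*Step 3: There are few possible means and covariances.* Let $\tilde\tau'$ be an independent copy of $\tilde\tau$. Apart from the $q$ deterministic entries at time zero, the entries of $\mathbb EX/m$ and $\operatorname{Cov}X/m$ are expectations, or differences of two expectations, under the laws of
$$\tilde\tau(t),\qquad(\tilde\tau(t),\tilde\tau'(t')),\qquad(\tilde\tau(t),\tilde\tau(t'))\quad(t\ne t').$$
The integrands are $O(q^2)$ functions bounded by 1, and do not depend on $t,t'$. By (5), the first two families satisfy the hypotheses of Lemma 3 on each cell or pair of cells, after an affine rescaling and with $R\le P$.

For the third family, assume $r(t')\le r(t)$ by symmetry. Put $k=\min\{|t-t'|,r(t')\}$, and let $\varphi$ be the tent of height and half-width $k$ centered at $t'$. Its dyadic expansion $\varphi=\sum_I\varphi_IT_I$ has $|\varphi_I|\le1$. A coefficient vanishes unless the interior of $I$ contains one of the three kinks, so at most $3J$ are nonzero.

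The variable $\sum_I\varphi_I\zeta_I$ has covariance $\alpha\varphi(t)=0$ with $\tilde\tau(t)$, and covariance $\alpha k$ with $\tilde\tau(t')$. Therefore,
$$\operatorname{Var}\big(\tilde\tau(t')\mid\tilde\tau(t)\big)\ge\alpha^2k^2/(3J).\tag{11}$$
Also, $\operatorname{Var}(\tilde\tau(t')-\tilde\tau(t))\le2J\alpha^2|t-t'|^2$, because the tents are 1-Lipschitz.

Group the pairs by their cells, of scales $r,r'$, by the largest power of two $r''\le|t-t'|$, and by whether $|t-t'|\ge r(t')$. According as this last inequality holds or fails, use the coordinates
$$\Big(\frac{\tilde\tau(t)}r,\frac{\tilde\tau(t')}{r'}\Big)\qquad\text{or}\qquad\Big(\frac{\tilde\tau(t)}r,\frac{\tilde\tau(t')-\tilde\tau(t)}{r''}\Big).$$
Within each of the $O(J^3)$ groups, the means vary by $O(1)$. The covariance has trace at most $16J\alpha^2$ and, by (5) and (11), determinant at least $\alpha^4/(3J)$. Its smallest eigenvalue is thus at least $\alpha^2/(48J^2)$. Lemma 3 again applies after rescaling, with $R\le P$.

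It follows that $(\mathbb EX,\operatorname{Cov}X)/m$ lies entrywise within $2\delta$ of one fixed space of dimension at most $P$. Its entries are bounded by 1. A volumetric covering gives at most $e^P$ classes, within which means and covariances differ entrywise by at most $Cm\delta$.

By Lemma 2, the corresponding Gaussians have squared Wasserstein distance at most
$$qH(Cm\delta)^2+(qH)^2Cm\delta\le P.$$
Together with (10), this proves the claimed partition.

*Step 4: Information.* Revealing the class of $s^a$ costs at most $P$. For two values of $a$ in one class, couple the vectors $X$ optimally. Convexity of relative entropy bounds the divergence between their output laws by $g^2PH/(2\sigma^2)$. This also bounds the mutual information conditional on the class, completing the proof. ∎

### Proof of Theorem 3

*Step 1: The instance and schedule.* Let $m'$ and $d'$ be the largest powers of two not exceeding $m/6$ and $d$, respectively. Set $\nu=m'd'\ge n/24$ and $N=\lfloor cK\rfloor\ge1$. Draw $U$ and the keys uniformly and independently.

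Three groups of $m'$ agents control $x,w,y$, using $d'$ coordinates each. Their costs and measurements are zero. The remaining agents, at least $m/2$ of them, are *observers*. Each observer has cost
$$f_\ell(\theta)=\frac{Lr_0^2}{C_1}\,G(x,w,y),\qquad r_0=\frac{11C_1\epsilon}{L},$$
where $x,w,y$ are the relevant coordinates of $\theta/r_0$. The observers share additive Gaussian noise of variance $\sigma^2$. By Proposition 2, Assumption 1 holds, and $\|\nabla f\|>\epsilon$ whenever $z_N\le2$, where $z=U^\top\hat x$.

Let $H$ be the largest power of two not exceeding $\max\{1,\min\{\Xi,D,S/d^2\}\}$. Divide time into *blocks* of length $H$ and *epochs* of length $D'=H\lfloor D/H\rfloor\ge D/2$.

The observers and $x$-agents have exact clocks. Every $w$-agent and $y$-agent receives an independent wandering clock in each block. Messages are delivered at the end of the epoch in which they are sent. As in clock-synchronization lower bounds [15], the delays conceal the clock errors. This schedule satisfies Assumptions 2 and 3.

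Fix the protocol's random seeds. At the start of an epoch, the observers' past measurements determine the entire plan of each $x$-, $w$-, and $y$-agent for that epoch, as a function of its local time.

For integer $t$, let $\bar w(t)$ and $\bar y(t)$ be the expectations of the vectors $\sin(2\sqrt\nu w(t))$ and $\sin(2\sqrt\nu y(t))$ over the clocks of the current block. They are determined by past measurements. For each block, define
$$\mathcal Q=\{l:\langle b_l,\bar w(t)\rangle>\nu/8\text{ for some integer }t\text{ in the block}\}.$$
Within a class of Proposition 1, $\bar w(t)$ varies by at most $1/16$ per coordinate. At a representative time, Bessel's inequality permits at most 256 addresses with $\langle b_l,\bar w(t)\rangle>\nu/16$. Hence
$$|\mathcal Q|\le(\Lambda/\rho)^C.\tag{12}$$

*Step 2: A simplified execution.* Assign a *stage* to each epoch, starting from zero. Stage $k<N$ advances to $k+1$ at the end of an epoch in which $\kappa_{a_k}(y(t))>1/4$ at some integer time. During stage $k$, simplify the measured cost in two ways:

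- Replace $V(z_l)$ and $p_l$ by zero for $l>k$.
- Replace $\Gamma(\kappa_{b_l}(w))$ by zero for $l\notin\mathcal Q$.

Run the true and simplified executions with the same randomness. They agree until, at an integer time, either $|z_l|\ge1$ for some $l>k$, or $\kappa_{b_l}(w)>1/4$ for some $l\notin\mathcal Q$. Call this a *discrepancy*.

In the simplified execution, $u_{k+1}$ first affects a measurement in the epoch that ends stage $k$. No $x$-agent hears about that measurement until the next epoch. Thus, on the event that the current stage is $k$, both this event and $x(t)$ are determined by $u_1,\dots,u_k$ and randomness independent of $U$.

Given these variables, each $u_l$ with $l>k$ is uniform on a unit sphere in a space of dimension at least $\nu/2$. Since $\|\hat x\|\le R=O(\sqrt N)$, the probability of $|z_l|\ge1$ is at most $2e^{-c\nu/N}$. For $l\notin\mathcal Q$, Hoeffding's inequality over the independent clocks bounds the other type of discrepancy by $e^{-m'/128}$.

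For any horizon $\bar t$ with $\log(\bar t+1)=O(\Lambda)$, the probability of a discrepancy before stage $N$ and by time $\bar t$ is therefore at most
$$(\bar t+1)N\big(2e^{-c\nu/N}+e^{-m'/128}\big)\le1/10.\tag{13}$$

*Step 3: Information about the current key.* Consider the simplified execution at the start of stage $k$. Condition on its past, on $U$, and on all keys except $a_k$. This key has not yet been used, so it is still uniform. For the calculation, continue with the stage frozen at $k$. This changes nothing before the stage would end.

Within a block, condition additionally on earlier measurements and on the block's $w$-clocks. The measurements depend on $a_k$ and the $y$-clocks only through
$$X(t)=\big(m'h_{a_l}(y(t)),\ m'\kappa_{a_l}(y(t))\big)_{l\in\mathcal Q}.$$
This is a sum of warped signals in $[-1,1]^{2|\mathcal Q|}$, which we pad with zero signals to have $m$ terms. Since $\sum_l\omega_l\le1$, the map from $X$ to the noiseless measurements is Lipschitz with $g\le C\epsilon^2/(Lm)$. In particular,
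$$Hg^2/\sigma^2\le CHd^2/S\le C.$$
Theorem 2 and (12) bound the conditional information about $a_k$ by $P=(\Lambda/\rho)^C$. The fresh $w$-clocks are independent of the key and the past, so removing them from the conditioning cannot increase this information. By the chain rule, $j$ blocks reveal at most $jP$.

There is also a bound due to noise alone. Flipping one bit of $a_k$ changes a noiseless measurement by at most $C\epsilon^2/(Ln)$. Let $Y$ denote the first $t$ measurements. Independence of the bits and the chain rule for relative entropy give
$$\mathcal I(a_k;Y)\le\sum_{j=1}^\nu\mathcal I(a_{k,j};Y\mid\text{other bits, all clocks})\le C\nu t/S.$$
Consequently, for sufficiently small $c$, the first
$$t_1=\max\{\lfloor cS\rfloor,\ H\lfloor c\nu/P\rfloor\}$$
measurements reveal at most $10^{-4}\nu$ about $a_k$.

*Step 4: Duration of the stages.* These measurements determine $\bar y(t)$ at the first $t_1$ integer times. Let $\mathcal A$ be the event that one of these vectors satisfies $\langle a_k,\bar y(t)\rangle>\nu/8$.

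If $a_k$ were independent of the measurements, Hoeffding's inequality would bound the probability of $\mathcal A$ by $t_1e^{-\nu/128}\le e^{-\nu/256}$. Data processing for the indicator of $\mathcal A$ therefore gives
$$\Pr(\mathcal A)\le\frac{10^{-4}\nu+\log2}{\nu/256}\le\frac1{20}.$$
A further application of Hoeffding's inequality, now over the $y$-clocks, shows that
$$\kappa_{a_k}(y(t))\le\langle a_k,\bar y(t)\rangle/\nu+1/8$$
at all these times, except with probability $t_1e^{-m'/128}\le1/20$.

Every stage also lasts at least one epoch. Thus, given that a stage starts, it lasts at least $t_0=\max\{D',t_1\}$ with probability at least $9/10$. By Markov's inequality, the probability that at least $N/2$ stages end sooner is at most $1/5$.

Set $\bar t=Nt_0/2$, for which $\log(\bar t+1)=O(\Lambda)$. By (13), with probability at least $7/10$, stage $N$ is not reached and no discrepancy occurs by time $\bar t$. Then $|z_N|<1$ at every integer time up to $\bar t$. Since $x$ changes only at integer times,
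$$\|\nabla f(\theta(t))\|>\epsilon\qquad\text{for all real }t\le\bar t.$$
This holds for every choice of the protocol's seeds. Averaging therefore yields a fixed instance and schedule on which the randomized protocol fails with probability at least $7/10$.

Finally, $D'\ge H\ge1$ absorbs the rounding in $t_1$, so $t_0\ge c(S+D+nH/P)$. Substituting $H\ge(1+\min\{\Xi,D,S/d^2\})/4$ proves the theorem. ∎
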